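# Piecewise Linear Extreme Functions without Covered Intervals in Gomory and Johnson's Infinite Group Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the 1-row Gomory–Johnson model we construct piecewise linear extreme functions that satisfy no nontrivial additivity relation, and piecewise linear facets of merit index zero. They are discontinuous, have two slopes and some irrational breakpoints, and approximate every continuous minimal valid function uniformly. For a rational right-hand side and suitable denominators $q$, the least merit index of an extreme function with breakpoints in $\frac1q\mathbb Z$ has order $q^{-2}$.

*AMS Subject Classification:* 90C10; 90C11

## 1. Introduction

Which constraints must be tight at an extreme point of a system of linear inequalities? If the system is finite, the tight constraints determine the point. If it is infinite, a point can also be held in place by constraints whose slacks merely tend to zero. We show that in the 1-row Gomory–Johnson model this second mechanism can do all of the work, even for piecewise linear functions.

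Fix $f\in(0,1)$. The model [6] concerns inequalities $\sum_r\pi(r)y(r)\ge1$ that hold for all finitely supported $y\colon\mathbb R\to\mathbb Z_+$ with $\sum_r r\,y(r)\in f+\mathbb Z$. Its *minimal valid functions* are the $\mathbb Z$-periodic functions $\pi\colon\mathbb R\to[0,1]$ with
$$\pi(0)=0,\qquad \pi(x)+\pi(f-x)=1,\qquad \Delta\pi(x,y):=\pi(x)+\pi(y)-\pi(x+y)\ge0$$
for all $x,y$. Such a function is *extreme* if it is not the midpoint of two different ones.

The *additivity domain* $E(\pi)=\{(x,y):\Delta\pi(x,y)=0\}$ always contains the pairs with $x\in\mathbb Z$, $y\in\mathbb Z$ or $x+y\in f+\mathbb Z$. If it contains nothing else, we call $\pi$ *strictly subadditive*. Twice the area of $E(\pi)\cap[0,1]^2$ is the *merit index*, which Gomory and Johnson [7] proposed as a measure of strength.

Extremality proofs normally start from a two-dimensional piece of $E(\pi)$. The Interval Lemma makes every perturbation affine on the projections of that piece, and one-dimensional additivities carry this property to further intervals. Hong, Köppe and Zhou [9] build their grid-free extremality test on these *covered intervals*. The test rests on a theorem of Basu, Hildebrand and Köppe [1]: for an extreme function with rational breakpoints, the closures of the covered intervals fill $[0,1]$. We ask how much of this theorem survives without rationality. Must an extreme piecewise linear function have at least one covered interval, or at least one nontrivial additive pair?

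The closest earlier work is the following.

- The continuous function of [1, section 5] has irrational breakpoints, and on some intervals its perturbations are eliminated by dense orbits of translations. That proof still uses covered intervals elsewhere, and it needs the continuity of perturbations.
- Köppe and Zhou [10] showed that dense orbits no longer suffice when $\pi$ is discontinuous on both sides of the origin. They also showed [11] that additivity in the limit can make a function extreme without making it a facet.
- A minimal valid function without covered intervals appears in [8, Example 11.1]. We know of no earlier piecewise linear extreme one.
- The qualitative fact that extreme functions can have arbitrarily small merit index is, as far as we recall, due to Dey, Richard, Li and Miller [5]. We do not claim it as new.

We answer both questions in the negative (Theorem 2.3). For every $f$ there are strictly subadditive piecewise linear extreme functions, and there are piecewise linear facets without any covered interval. Each class approximates every continuous minimal valid function uniformly. This parallels the theorem of Basu, Hildebrand and Molinaro [4] on continuous two-slope functions, which Zhou extended to irrational $f$ (see [9, section 8]). Our functions have two slopes, and their breakpoints span a $\mathbb Q$-vector space of dimension two. Both numbers are optimal.

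For breakpoints in $\frac1q\mathbb Z$, the covering theorem gives the lower bound $1/q^2$ on the merit index of an extreme function. We match it up to a factor of 24, for all large multiples $q$ of an integer depending on $f$, using a bounded number of breakpoints (Theorem 7.1).

Section 2 states the main theorem and shows that it is sharp. We define the functions in section 3 and check minimality in section 4. Section 5 provides the substitute for the Interval Lemma, and section 6 proves extremality. Sections 7 and 8 treat rational breakpoints and the finite group relaxation.

## 2. Piecewise linear functions and covered intervals

A $\mathbb Z$-periodic function is *piecewise linear* if it is affine on each component of $\mathbb R\setminus B$, where the set of breakpoints $B\supseteq\mathbb Z$ is periodic and locally finite. Jumps are allowed. The lines $x\in B$, $y\in B$ and $x+y\in B$ define a polyhedral complex $\Delta\mathcal P$. A two-dimensional face is *additive* if $\Delta\pi=0$ on its interior. We use the Interval Lemma in the following form.

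**Theorem 2.1** ([2, Theorem 4.3]). *Let $\rho\colon\mathbb R\to\mathbb R$ be bounded, with $\Delta\rho=0$ on the interior of a two-dimensional convex polygon. Then $\rho$ is affine on the interior of the image of the polygon under each of the maps $(x,y)\mapsto x,\ y,\ x+y$.*

The intervals obtained in this way from the additive faces of $\pi$ are *directly covered*. An interval is *covered* if it is reached from a directly covered one through additive edges [9, section 6]. Hence a piecewise linear minimal valid function has no covered interval exactly when its merit index is zero.

**Theorem 2.2** ([1, Lemma 4.8], as stated in [9, Theorem 7.1]). *If a piecewise linear extreme function has rational breakpoints, then the closures of its covered intervals cover $[0,1]$.*

A minimal valid function $\pi$ is a *facet* if and only if $\pi'=\pi$ is the only minimal valid function with $E(\pi)\subseteq E(\pi')$; see [3] and [11, Theorem 4.4]. Facets are extreme.

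**Theorem 2.3.** *Let $f\in(0,1)$, let $\theta$ be a continuous minimal valid function, and let $\varepsilon>0$. Let $\omega$ be any irrational number with $f\in\Lambda:=\mathbb Q+\mathbb Q\omega$. There are piecewise linear minimal valid functions $\pi$ and $\pi^*$, each with two slopes, with breakpoints in $\Lambda$, and within $\varepsilon$ of $\theta$ in the supremum norm, such that:*

*(a) $\pi$ is extreme and strictly subadditive;*

*(b) $\pi^*$ is a facet, and it differs from $\pi$ at only finitely many points modulo $\mathbb Z$.*

*In particular, both have merit index zero and no covered interval.*

No single function can be both strictly subadditive and a facet. Indeed, the additivity domain of a strictly subadditive function is properly contained in that of the Gomory mixed-integer cut. The other features of the theorem are forced as well.

**Proposition 2.4.** *A piecewise linear extreme function of merit index zero is discontinuous on both sides of the origin, has an irrational breakpoint, and has at least two slopes.*

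*Proof.* If $\pi$ is continuous on one side of $0$, it is linear there, so $E(\pi)$ contains a triangle. Theorem 2.2 excludes the case that all breakpoints are rational.

Suppose $\pi$ has only one slope. Then $\Delta\pi$ is constant on the interior of each two-dimensional face. These finitely many constants are positive, so they are at least some $m>0$. Let $\Gamma$ be the countable group generated by $B$ and $f$, and choose $x_0$ with $2x_0\notin\Gamma$. Following the microperiodic perturbations of [10], let $\tilde\pi$ be $1$ on $x_0+\Gamma$, $-1$ on $-x_0+\Gamma$, and $0$ elsewhere.

The function $\tilde\pi$ is odd and $\Gamma$-periodic. So $\Delta\tilde\pi(x,y)=0$ whenever one of $x,y,x+y$ lies in $\Gamma$. Therefore $\pi\pm\frac m3\tilde\pi$ are symmetric and subadditive. They are nonnegative because they are bounded and subadditive. Thus $\pi$ is not extreme. ∎

## 3. Construction of the functions

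We work with rescaled functions. Choose an integer $N\ge1$ with $V:=N+5>6/\varepsilon$. For a positive integer $M$ put
$$\hat f=Mf,\qquad \Theta(x)=N\theta(x/M),\qquad m_-=\tfrac12(\hat f-M),\qquad m_+=\tfrac12\hat f.$$
Fix $M$ so large that $|m_\pm|\ge60$, and that $|\Theta(x)-\Theta(y)|<\frac1{12}$ whenever $|x-y|\le120$.

We call $\hat f-x$ the *mirror image* of $x$. Modulo $M$, the line is the disjoint union of $A=(m_-,m_+)$, its mirror image, and the two points $m_\pm$. We shall define functions $Q$ and $Q^*$ on $A$. Both are extended by the rules
$$Q(m_\pm)=V/2,\qquad Q(\hat f-x)=V-Q(x),\qquad Q(x+M)=Q(x).$$
The functions of Theorem 2.3 are $\pi(x)=Q(Mx)/V$ and $\pi^*(x)=Q^*(Mx)/V$.

### 3.1. Plateaus and cells

Cut $A$ into blocks at those nonzero multiples of $30$ that have distance at least $30$ from both $m_\pm$. Choose a reference point in the closure of each block, taking $0$ for the block $(-30,30)$ and $m_\pm$ for the two outer blocks. The *level* of a block is a multiple of $\frac12$ nearest to the value of $\Theta$ at its reference point. The middle block has level $0$, the outer blocks have level $N/2$, and adjacent levels differ by at most $\frac12$.

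Merge consecutive blocks of equal level into *plateaus*. The plateau containing $0$ is called *central*. Cut each plateau into *cells*, with lengths in $[1,2]$ and endpoints in $\Lambda$, labeled alternately *low* and *high*, subject to two conditions.

**(C1)** At a common endpoint of two plateaus, the two nearest cells on each side have length $2$. The cell touching the endpoint is high in the lower plateau and low in the upper plateau.

**(C2)** The central plateau has cells with interiors
$$J=(14,16),\quad H=(16,17),\quad L=(17,18),\quad H'=(18,19),\quad J'=(19,21),$$
of which $H$ and $H'$ are high.

This is possible because an interval of length at least $3$ can be cut into an even number, and also into an odd number, of equal parts with length in $[1,2]$. Each cut point is assigned to the cell on its right. Let $k(x)$ be the level of the cell containing $x$.

Extend this structure by mirroring and periodicity. Mirroring exchanges the labels low and high, and we set $k(\hat f-x)=N-k(x)$ and $k(m_\pm)=N/2$. The two plateaus that meet at $m_+$ are regarded as one plateau, which contains $m_+$; likewise at $m_-$. The alternation and (C1) are preserved, and
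$$|k(x)-\Theta(x)|<\tfrac14+\tfrac1{12}=\tfrac13\qquad(x\in\mathbb R).\tag{1}$$

Outside the windows defined next, we put $Q=k+2$ on the low cells of $A$ and $Q=k+3$ on the high cells of $A$.

### 3.2. Sites and windows

Choose a finite set $S=T\cup\{b_1,b_2,b_3,c,e_+,e_-\}$ of distinct nonzero *sites* in $\Lambda$ with the following properties, where $S_0=S\cup\{0\}$.

**(S1)** $T\subset(-3,3)$, and every open unit interval in $(-3,3)$ contains at least four points of $T$. There are $t_0<t_1<t_2$ in $T\cap(1,2)$ with $(t_1-t_0)/(t_2-t_1)$ irrational.

**(S2)** $b_1,b_2,b_3,c\in(0,1)$, $e_+\in(5,6)$ and $e_-\in(-6,-5)$.

**(S3)** Two sums of three elements of $S_0$, with repetition allowed, are equal only if their summands agree up to order.

To find such a set, take for $T$ one rational number at distance less than $\frac1{100}$ from each odd multiple of $\frac1{10}$ in $(-3,3)$. Take the other sites rational too. Condition (S3) only excludes finitely many hyperplanes. Finally move $t_2$ by a very small nonzero rational multiple of $\omega$.

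Fix a rational $\eta\in(0,\frac1{10})$ such that distinct sums in (S3) differ by more than $2\eta$, and such that $5<|e_\pm+\eta/2|<6$. The *windows* are the intervals
$$W_z=z+\eta[0,2],\qquad z\in S_0+S_0.$$
They are pairwise disjoint, and their union $W$ lies in $(-13,13)$.

Let $a_1=\frac1{10}$, $a_2=\frac2{10}$ and $\delta=\frac1{40}$. Let $a_3\in(\frac3{10},\frac4{10})\cap\Lambda$ be irrational. Each site $s$ receives a set $D_s$ and a profile $\varphi_s$ on it.

| site $s$ | $D_s$ | $\varphi_s(\xi)$ |
|---|---|---|
| $t\in T$ | $(0,1)$ | $\xi$ |
| $e_\pm$ | $(\frac12,1)$ | $\xi$ |
| $b_i$ | $(1-a_i,\,1-a_i+\delta)$ | $\xi$ |
| $c$ | $\bigcup_{i=1}^3(a_i-\delta,\,a_i)$ | $a_i$ on the $i$-th interval |

For $s\ne c$ we call $s+\eta D_s$ a *ramp*. The three components of $c+\eta D_c$ are the *steps*. On the windows, $Q$ is defined as follows, with $0\le\xi\le2$.

- $Q(0)=0$, and $Q=3$ on the rest of $W_0$.
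- For $s\in S$, let $Q(s+\eta\xi)=1+\varphi_s(\xi)$ if $\xi\in D_s$, and $3$ otherwise.
- For $s,s'\in S$, let $Q(s+s'+\eta\xi)=2$ if $\xi\le1$, and $3$ if $\xi>1$, with two exceptions. In $W_{c+b_i}$ the threshold is $1-2\delta$ instead of $1$. In $W_{c+t_0}$ the value for $a_1<\xi<1$ is $2+\xi$.

The *contact points*, each with a designated side, are:

- the left endpoints of the ramps, from the right;
- the right endpoints of the steps, from the left;
- the points $t_0+s+\eta$ for $s\in S\setminus\{c\}$, from the right.

At a contact point, $Q^*$ is the limit of $Q$ from the designated side. Elsewhere on $A$ we set $Q^*=Q$.

Both functions have slopes $0$ and $1/\eta$ and breakpoints in $\Lambda$. Both lie between $k$ and $k+5$, while $V\theta(\cdot/M)$ lies between $\Theta$ and $\Theta+5$. By (1), $\pi$ and $\pi^*$ are within $6/V<\varepsilon$ of $\theta$.

The idea of the construction is that the pieces of each slope are controlled by endpoints of pieces of the other slope. Left endpoints of ramps translate flat pieces to flat pieces, and right endpoints of steps translate the ramp at $t_0$ into the sloped piece of $W_{c+t_0}$.

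## 4. Minimality

**Proposition 4.1.** *The functions $\pi$ and $\pi^*$ are minimal valid, and $\pi$ is strictly subadditive.*

*Proof.* Let $P\in\{Q,Q^*\}$. Only subadditivity is in question. By symmetry, it is equivalent to
$$P(x)+P(y)+P(z)\ge V\qquad\text{whenever }x+y+z\equiv\hat f\pmod M.\tag{2}$$
If one of $x,y,z$ is $0$ modulo $M$, equality holds. Assume that none is. We prove (2), with strict inequality for $P=Q$.

A *dip* is a point that lies, modulo $M$, in a ramp or a step. For $P=Q^*$ we include their contact points. Every point that is neither a dip nor $0$ modulo $M$ satisfies $P\ge k+2$.

*Case 1: there is no dip among $x,y,z$.* Since $\theta$ is minimal valid, $\Theta(x)+\Theta(y)+\Theta(z)\ge N$. By (1), the left side of (2) exceeds $(N-1)+6=V$.

*Case 2: there is exactly one dip, say $y\in W$.* Since $k(z)=N-k(x+y)$,
$$P(x)+P(y)+P(z)\ \ge\ V+\bigl(P(y)-1\bigr)-\bigl(k(x+y)-k(x)\bigr).\tag{3}$$
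We have $|y|<7$, so $k(x+y)-k(x)\le\frac12$. Also $P(y)\ge1$, and $P(y)\ge\frac32$ if $y\in W_{e_\pm}$. These two bounds on $P(y)$ are strict for $P=Q$.

It remains to treat the situation where $|y|<4$ and $x+y$ lies on a higher plateau than $x$. One of these two points has distance less than $2$ from the common endpoint of the plateaus. The cells there meet no window and no mirror image of a window. By (C1), either $P(x)=k(x)+3$ or $P(z)=k(z)+3$. This adds $1$ to the bound (3) and makes (2) strict.

*Case 3: there are at least two dips.* Write them as $x=s+\eta\xi$ and $y=s'+\eta\xi'$, and put
$$\zeta=\xi+\xi',\qquad \sigma=P(x)+P(y)-2,\qquad \psi=P(x+y)-2.$$
Every profile satisfies $\varphi_s(\xi)\ge\xi$, so $\sigma\ge\zeta$. We need $\sigma\ge\psi$, strictly for $P=Q$. There are four possibilities.

- If $\psi=0$, use $\zeta\ge0$, which is strict for $P=Q$.
- If $\psi=1$ and $\{s,s'\}$ is none of the pairs $\{c,b_i\}$, use $\zeta\ge1$, which is strict for $P=Q$.
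- Let $\psi=1$, $s=c$ and $s'=b_i$, so that $\zeta>1-2\delta$. If $x$ belonged to step $j<i$, we would have $\zeta<a_j+1-a_i+\delta\le1-3\delta$. Hence $\sigma\ge a_i+\xi'\ge1$, and the last inequality is strict for $P=Q$.
- Otherwise $\psi=\zeta$, and we may assume $s=c$. For $P=Q$ we have $\varphi_c(\xi)>\xi$, so $\sigma>\zeta$. ∎

## 5. Regularity from additive edges

Let $\pi'$ be a minimal valid function, and put $\rho(x)=V\pi'(x/M)$. We treat two cases together.

**(E)** $P=Q$, and $0\le\Delta\rho\le2\Delta P$ everywhere.

**(F)** $P=Q^*$, and $\Delta\rho=0$ wherever $\Delta P=0$.

Case (E) holds when $\pi$ is the midpoint of $\pi'$ and another minimal valid function. Case (F) holds when $E(\pi^*)\subseteq E(\pi')$. Theorem 2.3 will follow once we show that $\rho=P$ in both cases.

For a contact point $p$, let $\rho[p]$ denote the limit from the designated side in case (E), and the value $\rho(p)$ in case (F). We use the same notation for other functions. Thus $P[p]=Q^*(p)$ in both cases. Put
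$$g(\xi)=\rho(t_0+\eta\xi)\quad(0<\xi<1),\qquad g(0)=\rho[t_0].$$

**Theorem 5.1.** *In both cases $g(0)$ exists, $g$ is affine on $[0,1)$, and $\rho$ is affine on $H$.*

We need three lemmas. The first uses the telescoping argument of Köppe and Zhou [10, Proposition 3.2]. The second is a version of the reachability argument of [1, section 5].

**Lemma 5.2.** *Let $I$ be an open interval. Let $u_1,u_3\colon I\to\mathbb R$, and let $u_2\colon(0,h_0)\to\mathbb R$ be bounded. Suppose that*
$$|u_1(x)+u_2(h)-u_3(x+h)|\le Ch\qquad(x,\ x+h\in I,\quad 0<h<h_0).$$
*Then $u_2(0^+)$ exists, and $u_1(x)+u_2(0^+)=u_3(x)$ for all $x\in I$.*

*Proof.* Fix $n\ge1$. Let $x$ and $x+h$, with $h>0$, be sufficiently close to a given point of $I$. For $1\le j\le n$, the pairs $(x,(j+1)h)$ and $(x+h,jh)$ have the same sum. Hence
$$\bigl|u_1(x+h)-u_1(x)-u_2((j+1)h)+u_2(jh)\bigr|\le C(2n+1)h.$$
Averaging over $j$ gives
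$$|u_1(x+h)-u_1(x)|\le\tfrac2n\sup|u_2|+C(2n+1)h.$$
As $n$ is arbitrary, $u_1$ is continuous. Now apply the hypothesis to $(x-h,h)$ and let $h\downarrow0$. ∎

**Lemma 5.3.** *Let $u$ be bounded on a bounded open interval $I$, and let $p,r>0$ with $p+r<|I|$. Suppose that each of $u(x+p)-u(x)$ and $u(x+r)-u(x)$ is constant where it is defined. Then $u(x)=\nu x+G(x)$ on $I$, where $\nu\in\mathbb R$ and $G\colon\mathbb R\to\mathbb R$ is constant on the cosets of $p\mathbb Z+r\mathbb Z$.*

*Proof.* Call the two constants $\alpha$ and $\beta$. We claim that
$$u(x+mp+nr)-u(x)=m\alpha+n\beta$$
for integers $m,n$ whenever both arguments lie in $I$. If $mn\ge0$, walk monotonically from one point to the other. If $m>0>n$, at least one of $x+p$ and $x-r$ lies in $I$, and we use induction on $|m|+|n|$. The remaining case is symmetric.

Fix $x\in I$. For every $m$ there is an admissible $n=-mp/r+O(1)$. Boundedness therefore gives $\alpha/p=\beta/r=:\nu$. So $u(x)-\nu x$ depends only on the coset of $x$, and every coset meets $I$. ∎

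**Lemma 5.4.** *In both cases the following relations hold, and the limits in them exist.*

**(R1)** *$\rho(x-t)+\rho[t]=\rho(x)$ for $x\in H$ and $t\in\{t_0,t_1,t_2\}$.*

**(R2)** *$\rho(t_0+\eta\xi)+\rho[c+\eta a_i]=\rho(t_0+c+\eta(\xi+a_i))$ for $i=1,2,3$ and $0<\xi<1-a_i$.*

**(R3)** *$\rho(s+\eta\xi)+\rho(t_0+\eta(1-\xi))=\rho[t_0+s+\eta]$ for $s\in S\setminus\{c\}$ and $\xi\in D_s$.*

**(R4)** *Let $p$ be the left endpoint of a ramp, and let $P(x)+P[p]=P(x+p)$. Suppose that, near one of the points $x$ and $x+p$, the function $P$ is constant and $\rho$ is continuous. Then $\rho(x)+\rho[p]=\rho(x+p)$.*

*In case (F), relation (R2) also holds for $i=2$, $\xi=0$, and (R3) also holds at the left endpoint of $D_s$ when $s\notin T$.*

*Proof.* By section 3, all these equations hold with $P$ in place of $\rho$; for (R1), note that $H-t\subset J$. This settles case (F).

In case (E), let $p$ be the contact point in the relation, and let $0<h<\eta\delta$. For (R1), (R2), (R3), respectively, we have
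$$\Delta P(x-p,\,p+h)=h/\eta,\qquad \Delta P(x,\,p-h)=h/\eta,\qquad \Delta P(x,\,p-x+h)=h/\eta.$$
The first equation holds for $x,x+h\in H$. The second holds for $x,x-h\in t_0+\eta(0,1-a_i)$, and the third for $x,x-h\in s+\eta D_s$. Apply Lemma 5.2 with $C=2/\eta$ and with $(u_1(x),u_2(h),u_3(x))$ equal to
$$\bigl(\rho(x-p),\rho(p+h),\rho(x)\bigr),\quad \bigl(\rho(-x),\rho(p-h),\rho(p-x)\bigr),\quad \bigl(\rho(-x),-\rho(p+h),-\rho(p+x)\bigr).$$
The last two triples are taken on the negatives of the stated intervals.

For (R4), one of $\Delta P(x,p+h)$ and $\Delta P(x-h,p+h)$ equals $h/\eta$ for small $h$, according to which hypothesis holds. The corresponding value of $\Delta\rho$ tends to $0$, and the assumed continuity gives the relation. ∎

*Proof of Theorem 5.1.* The value $g(0)$ exists by (R1). Subadditivity at $(x-t_0,\,t_0+h)$ and (R1) give
$$\rho(x+h)-\rho(x)\le g(h/\eta)-g(0)\qquad(x,\ x+h\in H,\quad 0<h<\eta).\tag{4}$$

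Compare (R2) for $i=2,3$ with (R2) for $i=1$. This shows that on $(0,\frac9{10})$ the function $g$ has constant increments along $a_2-a_1=\frac1{10}$ and along $a_3-a_1$. By Lemma 5.3,
$$g(\xi)=\nu\xi+G(\xi)\qquad(0<\xi<\tfrac9{10}),$$
where $G$ is invariant under a dense group containing $\frac1{10}\mathbb Z$.

In case (E), let $\xi\downarrow0$ within any coset. This gives $G\equiv g(0)$.

In case (F), the relation (R2) for $i=2$, $\xi=0$ gives $g(0)=g(\frac1{10})-\frac\nu{10}=G(0)$. Add up (4) over $\lfloor 1/(2h)\rfloor$ consecutive increments in $H$. Since $\rho$ is bounded, we obtain $\liminf_{\xi\downarrow0}g(\xi)\ge g(0)$. Approaching $0$ within each coset, we find that $G\ge G(0)$ everywhere. On the other hand, (R3) for $s=t_0$ gives
$$G(\xi)+G(1-\xi)=2G(\tfrac12)=2G(0)\qquad(\tfrac1{10}<\xi<\tfrac9{10}).$$
Hence $G\equiv G(0)=g(0)$ in this case too.

Thus $g$ is affine on $[0,\frac9{10})$. By (R3) it is also affine on $(\frac1{10},1)$, and so on all of $[0,1)$.

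By (R1), the function $\rho$ has constant increments on $H$ along $t_1-t_0$ and along $t_2-t_1$. Lemma 5.3 gives $\rho(x)=\mu x+K(x)$ on $H$, with $K$ invariant under a dense group. Now (4) reads
$$K(x+h)-K(x)\le(\nu/\eta-\mu)h.$$
Given $x,x'\in H$, let $h\downarrow0$ within the coset of $x'-x$. We get $K(x')\le K(x)$. So $K$ is constant. ∎

## 6. Extremality

**Theorem 6.1.** *In both cases (E) and (F), we have $\rho=P$.*

The proof spreads the information of Theorem 5.1 from cell to cell. In this section we consider only plateaus that meet $A$. They contain no mirror images or translates of the windows.

Call a point $x$ *low* if $P(x)=k(x)+2$, and *high* if $P(x)=k(x)+3$. Outside $W$, each point of a cell has the label of its cell.

**Lemma 6.2.** *Let $x$ be a low or high point. Let $U$ be an open unit interval in a cell of the same plateau with the opposite label, and suppose $U-x\subset(-3,3)$. Then there is $t\in T$ with $x+t\in U\setminus W$ if $x$ is low, and with $x-t\in U\setminus W$ if $x$ is high.*

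*Proof.* By (S1), at least four choices of $t$ land in $U$. We show that at most three land in $W$.

Let $x$ be low. Suppose that $x+t\in W_z$ and $x+t'\in W_{z'}$ with $t\ne t'$. The triple sums $z+t'$ and $z'+t$ differ by at most $2\eta$, so they are equal. By (S3), $z=t+s$ for some $s\in S_0$. Then $x\in W_s$, but this window has no low point.

Let $x$ be high. If $x-t\in W_z$, then $x\in z+t+\eta[0,2]$. So $x$ determines the triple sum $z+t$, and $t$ is one of its three summands. ∎

Let $\mu$ be the slope of $\rho$ on $H$.

**Lemma 6.3.** *There is $\lambda\in\mathbb R$ with $\rho[t]=\mu t+\lambda$ for all $t\in T$.*

*Proof.* The function $u(x)=\rho(x)-\mu x$ is constant on $H$. For $x\in J$, condition (S1) gives $t\in T$ with $x+t\in H$, and the same $t$ works near $x$. By (R4), $u$ is locally constant on $J$, hence constant there. In the same way we pass from $H$ to $L$, from $L$ to $H'$, and from $H'$ to $J'$.

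Since $H-J=(0,3)$, every positive $t\in T$ satisfies $u[t]=u(H)-u(J)=:\lambda$. A site $t\in T\cap(2,3)$ also maps a point of $J$ into $H'$, so $u(H')=u(H)$.

Since $H'-J'=(-3,0)$, all negative $t\in T$ have the same value $u[t]=\lambda'$. Finally, $L$ is linked to $H$ by a negative element of $T$ and to $H'$ by a positive one. Hence $\lambda'=\lambda$. ∎

Put
$$w(x)=\rho(x)-\mu x-\lambda P(x).$$
Then $w[t]=0$ for all $t\in T$. The relations of Lemma 5.4 hold for $w$, because they hold for $\rho$, for $P$ and for $x\mapsto x$.

**Lemma 6.4.** *Let $U$ be an open unit interval in a cell of a plateau $X$, sharing an endpoint with another cell of $X$. If $w$ equals a constant $\gamma$ on $U\setminus W$, then $w=\gamma$ at all low and high points of $X$.*

*Proof.* Near each point of $U\setminus W$, the function $P$ is constant and $\rho$ is continuous. Every point $x$ of the adjacent cell $C$ satisfies $U-x\subset(-3,3)$. By Lemma 6.2 and (R4), $w=\gamma$ on $C\setminus W$.

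Repeat this argument with the unit intervals at both ends of $C$. By induction, $w=\gamma$ on every cell of $X$, outside $W$.

Finally, let $x\in X\cap W$ be low or high. Either its own cell or an adjacent cell has the opposite label. One more application of Lemma 6.2 and (R4) gives $w(x)=\gamma$. ∎

*Proof of Theorem 6.1.*

*Step 1: the low and high points of the central plateau.* By Lemma 6.4 with $U=H$, the function $w$ has one value $\gamma$ at all these points. They include $2t_0+\eta[0,1)$.

In case (F), $\Delta P(t_0,t_0)=0$. In case (E), $\Delta P(t_0+h,t_0+h)\to0$ as $h\downarrow0$. The function $\rho$ inherits the respective relation, so $\gamma=2w[t_0]=0$. In particular, $w[t_0+s+\eta]=0$ for all $s\in S\setminus\{c\}$.

*Step 2: the rest of the central plateau.* Relation (R3) with $s=t_0$ and $\xi=\frac12$ gives $w(t_0+\eta/2)=0$. Together with $w[t_0]=0$ and Theorem 5.1, this shows that $w=0$ on the ramp at $t_0$. By (R3), $w=0$ on every ramp.

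Moreover, $w[p]=0$ at the left endpoint $p$ of every ramp. For sites in $T$ we know this already. For the other sites it follows by taking limits in case (E), and from the endpoint version of (R3) in case (F).

Let $x$ belong to step $i$, including its contact point in case (F). Put $p=b_i+\eta(1-a_i)$. Then $P(x)+P[p]=3$, and
$$x+p\in c+b_i+\eta(1-\delta,1].$$
A neighborhood of $x+p$ thus consists of high points. By (R4), $w(x)=0$. Hence also $w[c+\eta a_i]=0$.

Relation (R2) for $i=1$ now gives $w=0$ on $t_0+c+\eta(a_1,1)$. Since $w(0)=0$, the function $w$ vanishes on the whole central plateau.

*Step 3: the other plateaus.* Let $a\in A$ be the common endpoint of two plateaus, and suppose that $w=0$ at the low and high points of one of them. Assume first that the lower plateau is on the left.

By (C1), $P$ is constant on $(a-4,a-2)$ and on $(a+2,a+4)$, and the second value exceeds the first by $\frac32$. The point $p=e_++\eta/2\in(5,6)$ has $P[p]=\frac32$ and $w[p]=0$. Also
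$$(a-3,a-2)+p\subset(a+2,a+4),\qquad (a+2,a+3)-p\subset(a-4,a-2).$$
By (R4), $w=0$ on whichever of $(a-3,a-2)$ and $(a+2,a+3)$ lies in the other plateau. Lemma 6.4 extends this to all low and high points of that plateau.

If the lower plateau is on the right, use $p=e_-+\eta/2$ in the same way. By induction, $w=0$ on $A$ and on punctured neighborhoods of $m_\pm$.

*Step 4: the parameters.* Both $\rho$ and $P$ are symmetric and $M$-periodic. For $m=m_\pm$ and small $h>0$, therefore,
$$0=w(m+h)+w(m-h)=(1-\lambda)V-2\mu m.$$
Since $m_-\ne m_+$, we get $\mu=0$ and $\lambda=1$. So $\rho=P$ on $A$, and by symmetry and periodicity everywhere. ∎

Together with section 3 and Proposition 4.1, this proves Theorem 2.3.

## 7. Functions with rational breakpoints

For rational breakpoints, Theorem 2.2 forces at least one two-dimensional additive face. We show that essentially nothing more is forced.

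**Theorem 7.1.** *Let $f$ be rational.*

*(a) Every piecewise linear extreme function with breakpoints in $\frac1q\mathbb Z$ has merit index at least $1/q^2$.*

*(b) Let $\theta$ be a continuous minimal valid function, and let $\varepsilon>0$. There are integers $n$ and $q_0$ with the following property. For every sufficiently large multiple $q$ of $q_0$, some piecewise linear two-slope facet within $\varepsilon$ of $\theta$ has merit index $24/q^2$ and at most $n$ breakpoints in $[0,1]$, all in $\frac1q\mathbb Z$.*

*Proof.* (a) The additive face provided by Theorem 2.2 has its vertices in $(\frac1q\mathbb Z)^2$. Its area is therefore at least $1/(2q^2)$.

(b) *The function.* Carry out the construction of section 3 with rational $t_2$ and $a_3$. Irrationality was used only in the proof of Theorem 5.1. Let $d$ be a common denominator of the sites, the breakpoints of $Q^*$, and the numbers $\eta$, $\eta\delta$, $\eta a_i$.

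For a large integer $j$, put $\kappa=1/(dj)$. Replace $t_2$ by $t_2+\kappa$, and $a_3$ by $a_3+\kappa/\eta$. The other requirements of section 3 persist, and all breakpoints lie in $\kappa\mathbb Z$. After this replacement, each of the pairs
$$(t_1-t_0,\ t_2-t_1)\qquad\text{and}\qquad\bigl(\eta(a_2-a_1),\ \eta(a_3-a_1)\bigr)$$
has the form $\kappa(\alpha j,\,\beta j+1)$, with positive integers $\alpha,\beta$ independent of $j$. Take $j$ divisible by both values of $\alpha$. Then each pair generates the group $\kappa\mathbb Z$. Put $q=M/\kappa=Mdj$.

Let $c'=c+\eta(a_1-\delta)$ be the left endpoint of step 1. Obtain $P$ from $Q^*$ by setting
$$P(2t_0+h)=2+h/\eta,\qquad P(2c'+h)=2+2a_1\qquad(0<h<2\kappa),$$
and adjusting the mirror images. The number of breakpoints is independent of $j$, and the distance estimate of section 3 still holds.

*Minimality and merit index.* The new values lie in $(2,3)$, so only Case 3 of Proposition 4.1 is affected. On the two new intervals we have $\psi=\zeta=\sigma$ and $\psi=2a_1\le\sigma$, respectively. Thus $P$ is subadditive.

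Apart from finitely many lines per period, equality holds in (2) exactly when two of $x,y,z$ are congruent to $v+h$ and $v+h'$, where
$$v\in\{t_0,c'\},\qquad h,h'>0,\qquad h+h'<2\kappa.$$
This gives six triangles of area $2\kappa^2$. The merit index is $24\kappa^2/M^2=24/q^2$.

*The facet property.* Let $\rho$ be as in case (F) for this $P$. Lemma 5.4 remains valid. As in the proof of Theorem 5.1, we obtain
$$g(\xi)=\nu\xi+G(\xi)\ \text{ on }[0,\tfrac9{10}),\qquad \rho(x)=\mu x+K(x)\ \text{ on }H.$$
Now $G$ has period $\kappa/\eta$ and $K$ has period $\kappa$. By Theorem 2.1, $\rho$ is affine on $t_0+(0,2\kappa)$ and on $c'+(0,2\kappa)$. A periodic function that is affine on an interval longer than its period is constant. So $G$ is constant, and by (R3) the function $g$ is affine on $[0,1)$.

To treat $K$, translate $c'+(0,2\kappa)$ by the left endpoint of the ramp at $b_1$. The function $P$ is additive along this translation. Hence $\rho$ is affine on $x_0+(0,2\kappa)$, where $x_0=c+b_1+\eta(1-\delta)$ is interior to an interval of high points.

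For the data with $\kappa=0$, repeated use of Lemma 6.2 moves $x_0$ to the right, one cell at a time, until it reaches $H$. This finite chain uses translations by elements of $\pm T$, and the function is constant near each of its points. For small $\kappa$, the same sequence of sites therefore carries $x_0+(0,2\kappa)$ into $H$ along additive pairs of $P$. So $\rho$ is affine on a subinterval of $H$ of length $2\kappa$, and $K$ is constant.

We have recovered the conclusion of Theorem 5.1. Section 6 now applies in case (F), where Step 1 only needs the point $2t_0$ itself to be low. Step 2 needs one addition. Each point of the two new intervals is a sum $x+y$ of two dips with $\Delta P(x,y)=0$, so $w$ vanishes there too. Hence $\rho=P$. ∎

## 8. Consequences for the finite (cyclic) group relaxation model

A continuous piecewise linear extreme function remains extreme when it is restricted to a finite cyclic group containing its breakpoints; see [5] and [8, section 1.3]. The functions of Theorem 2.3(a) behave in the opposite way on every such group containing $f$.

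**Corollary 8.1.** *Let $\pi$ be the extreme function of Theorem 2.3(a).*

*(a) For every $q$ with $f\in\frac1q\mathbb Z$, the restriction of $\pi$ to $\frac1q\mathbb Z$ lies in the relative interior of the polytope of minimal valid functions of the cyclic group problem.*

*(b) Let $r_1,\dots,r_n\notin\mathbb Z$, and let $y\in\mathbb Z_+^n$ satisfy $\sum_j r_jy_j\in f+\mathbb Z$ and $\sum_jy_j\ge3$. Then $\sum_j\pi(r_j)y_j>1$.*

*Proof.* By construction, $\pi>0$ outside $\mathbb Z$. So every defining inequality of the polytope in (a) is either strict at $\pi$ or holds with equality on the whole polytope. This proves (a).

Suppose that equality holds in (b), and let $r,r'$ be two of the summands, counted with multiplicity. Subadditivity forces $\Delta\pi(r,r')=0$. By strict subadditivity, $r+r'\in f+\mathbb Z$, so $\pi(r)+\pi(r')=1$. A third summand contributes a positive amount, which is a contradiction. ∎
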